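# Greed Is Not Optimal: Beating $k+1$ for Submodular Maximization over $k$-Extendible Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy algorithm is a $(k+1)$-approximation for maximizing a monotone submodular function over a $k$-extendible system. This guarantee dates from 1978, and no better one was known for any $k\ge2$. Feldman, Harshaw and Karbasi showed that polynomial time algorithms cannot go below $k+1/2$, which left open whether greedy is optimal. We prove that it is not optimal for any $k$. Our randomized algorithm has approximation ratio $k+1-k^{-O(1)}$ on every $k$-extendible system, and its running time is bounded by a polynomial independent of $k$. Two lower bounds show that the improvement cannot be taken for granted. Any constant improvement over $k+1$ requires quadratically many oracle queries, even at constant rank. For non-monotone objectives, no polynomial number of queries suffices. The monotone problem is therefore strictly easier than the non-monotone one for every $k\ge 2$.

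**Keywords**: Submodular maximization, $k$-extendible systems, greedy algorithms, approximation algorithms

## 1 Introduction

Submodular functions model diminishing returns, and many selection problems amount to maximizing such a function under combinatorial constraints. A broad class of constraints is that of $k$-extendible systems (Mestre, 2006), in which room for a new element can be made by giving up at most $k$ old ones. The class contains intersections of $k$ matroids, $k$-set packing and, for $k=2$, $b$-matchings.

Fisher, Nemhauser and Wolsey (1978) proved a ratio of $k+1$ for the greedy algorithm with a monotone objective. For $k=1$, the case of matroids, this was improved to $e/(e-1)$ by Călinescu et al. (2011). For $k\ge2$, improvements were known only for subclasses with stronger exchange properties.

Feldman, Harshaw and Karbasi (2017) showed that the full class leaves little room. For linear objectives the greedy ratio $k$ is optimal. For monotone submodular objectives, no polynomial time algorithm improves on $(1-e^{-1/k})^{-1}\ge k+1/2$ by a constant. They observed that this ratio is attainable for fractional solutions. For integral solutions, $k+1$ remained the best guarantee.

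Our main result is a polynomial time algorithm that beats $k+1$ for every $k\ge2$, assuming nothing beyond $k$-extendibility. The improvement is $k^{-C}$ for a very large absolute constant $C$. Thus the result settles whether greedy is optimal, but it neither determines the optimal ratio nor gives a practical algorithm.

We complement it with two lower bounds. First, greedy *is* optimal among algorithms making $o(n^2)$ queries, where $n$ is the size of the ground set. Second, we raise the inapproximability bound for non-monotone objectives from about $k+1/2$ to $k+1$. Table 1 summarizes the results.

**Table 1: Results for $k$-extendible systems, $k\ge2$**

| | Previous | This paper |
|---|---|---|
| Monotone, algorithm | $k+1$ | $k+1-k^{-O(1)}$ |
| Monotone, hardness for $o(n^2)$ queries | $(1-e^{-1/k})^{-1}-\varepsilon$ | $k+1-\varepsilon$ |
| Non-monotone, hardness | $(1-e^{-1/k})^{-1}-\varepsilon$ | $k+1-\varepsilon$ |

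Greedy loses $k+1$ because a chosen element may displace $k$ optimal elements and duplicate the value of one more. To discourage duplication, we measure marginal values in the presence of a sparse random set of *phantoms*, drawn from a fractional guess of the optimum. The coin of a phantom is tossed only when the constraint is about to exclude it, and on heads the phantom joins the solution.

This alone can fail to gain anything, because a chosen element may exclude phantoms together with the optimal elements that they resemble. We then use extendibility in the opposite direction: a phantom conflicts with at most $k$ optimal elements. A counting argument yields a random choice for which either this coincidence fails, or an excluded phantom has a feasible substitute that duplicates less. Finally, the guess is learned by gradient ascent.

**Organization:** Section 2 reviews related work, and Section 3 states the results. Sections 4 and 5 describe and analyze the algorithm for a given guess. Section 6 learns the guess. The lower bounds are proved in Appendix A.

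## 2 Related Works

Local search gives ratio $k+\varepsilon$ for intersections of $k\ge2$ matroids (Lee, Sviridenko and Vondrák, 2010) and for $k$-exchange systems (Feldman et al., 2011). Ward (2012) obtained $(k+3)/2+\varepsilon$ for the latter class. For matroid intersections, Feldman and Ward (2026) obtained $0.819k+O(\sqrt k)$, and Singer and Thiery (2026) obtained $k/2+o(k)$. These results cannot extend to all $k$-extendible systems, because of the lower bound $k+1/2$. For non-monotone objectives over $k$-extendible systems, Feldman, Harshaw and Karbasi (2017, 2020) gave randomized and deterministic algorithms with ratio $(k+1)^2/k$. Close in spirit to our theorem is the first deterministic improvement over greedy for one matroid, by Buchbinder, Feldman and Garg (2019).

Several ingredients of our proof are borrowed. The shrinking copy of the optimum and the deferred coin tosses follow the analysis of SampleGreedy by Feldman, Harshaw and Karbasi (2017). The first of these devices also appears in Mestre (2006) and Feldman and Izsak (2014). Guiding an algorithm by marginals relative to a random set underlies the work of Călinescu et al. (2011) and Filmus and Ward (2014). Lemma 3 uses the method of Carr and Vempala (2002), and Section 6 uses the gradient method of Zinkevich (2003).

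## 3 Preliminaries and Main Results

### 3.1 Preliminaries

Let $\mathcal N$ be a ground set of size $n$. We write $A+e=A\cup\{e\}$, $f(A\mid B)=f(A\cup B)-f(B)$ and $x(A)=\sum_{v\in A}x_v$. A function $f$ is *submodular* if $f(e\mid A)\ge f(e\mid B)$ for all $A\subseteq B$ and $e\notin B$. It is *monotone* if all these marginals are non-negative.

**Definition 1.** A non-empty down-closed family $\mathcal I\subseteq 2^{\mathcal N}$ of *independent* sets is *$k$-extendible* if, whenever $A\subseteq B\in\mathcal I$ and $A+e\in\mathcal I$, there is $Q\subseteq B\setminus A$ with $|Q|\le k$ and $(B\setminus Q)+e\in\mathcal I$.

Algorithms access $f$ and $\mathcal I$ through value and independence oracles. Let $\mathrm{OPT}$ be an optimal independent set. An algorithm has ratio $c$ if its output is independent and has expected value at least $f(\mathrm{OPT})/c$.

A set $B$ is *compatible* with $S$ if $S\cup B\in\mathcal I$. A *candidate* for $S$ is an element $e\notin S$ with $S+e\in\mathcal I$.

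**Lemma 1.** Let $B$ be compatible with $S$.

(a) For every candidate $e$ there is $Q\subseteq B\setminus(S+e)$ with $|Q|\le k$ such that $B\setminus Q$ is compatible with $S+e$. In particular, at most $k$ elements $u\in B$ have $S+e+u\notin\mathcal I$.

(b) If $A$ is a maximal subset of a set $P$ compatible with $S$, then $|(B\cap P)\setminus A|\le k|A\setminus B|$. Hence $|B\cap P|\le k|A|$.

(c) For every candidate $e$, a maximal subset $A$ of $B$ compatible with $S+e$ has $|B\setminus A|\le k^2$.

*Proof.* Part (a) is the definition, with $Q=\varnothing$ if $e\in B$.

For (b), start from $S\cup(A\cap B)$ and add the other elements of $A$ one at a time, using (a). This deletes at most $k|A\setminus B|$ elements of $B$. What remains is compatible with $S\cup A$, so its intersection with $P$ lies in $A$.

For (c), take $Q$ from (a) and apply (b) to $S+e$, $B\setminus Q$ and $P=B$. This gives $|B\setminus A|\le k|A\cap Q|+|Q\setminus A|\le k^2$. ∎

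### 3.2 Main Contributions

**Theorem 1.** There are an absolute constant $C$ and a randomized algorithm with the following property. Given $k\ge2$, a $k$-extendible system and a non-negative monotone submodular function, the algorithm runs in time polynomial in $n$ and has approximation ratio at most $k+1-k^{-C}$.

The next two theorems show that such a ratio is impossible with subquadratically many queries, or without monotonicity.

**Theorem 2.** Let $k\ge2$, $\varepsilon\in(0,1)$, and let $n$ be a multiple of $k+1$. Every algorithm with ratio $k+1-\varepsilon$ for monotone submodular functions over $k$-extendible systems makes at least $\varepsilon n^2/(k+1)^4-1$ independence queries in the worst case. This holds even if all independent sets have size at most $k+1$.

**Theorem 3.** For constants $k\ge2$ and $\varepsilon>0$, no algorithm making polynomially many queries has ratio $k+1-\varepsilon$ for non-negative submodular functions over $k$-extendible systems.

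In proving Theorem 1 we may assume that $f(\varnothing)=0$, that all singletons are independent, and that $M=\max_vf(\{v\})>0$. We may also assume $k\le n$, since otherwise greedy has ratio at most $n+1\le k$.

## 4 Phantom Greedy: An Algorithm for a Given Guess

Throughout, $O^*(t)$ denotes a quantity of absolute value at most $k^{O(1)}t$, where the exponent does not depend on the parameter $\beta$ chosen next. Let $\beta=k^{-C_0}$, with $C_0$ an absolute constant large enough that $\beta$ outweighs the finitely many factors hidden in this way. Set

$$\alpha=\beta^6,\quad \delta=\beta^{24},\quad \nu=\beta^{36},\quad J=\beta^{-2},\quad K=\beta^{-12},\quad L=37,$$

$$\varepsilon_j=(128k)^j\beta^{34}\ \ (0\le j<L),\qquad \varepsilon_L=\beta^{31},\qquad \varepsilon=\beta\varepsilon_0/2 .$$

The gain over greedy will be $\varepsilon/8$. Errors are expressed using $\eta=16k^3K\delta$ and $\lambda=3\eta$, both of which are $O^*(\beta^{12})$.

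### 4.1 Phantoms and Covers

For $x\in[0,1]^{\mathcal N}$, let $R_x$ contain each $v$ independently with probability $\delta x_v$, and put $F_x(A)=\mathbb E[f(A\cup R_x)]$. The function $F_x$ is monotone and submodular, and its marginals decrease as $x$ increases. Until the end of Section 6 we assume that it can be evaluated exactly.

**Lemma 2.**

(a) If $x'$ is $x$ with coordinate $v$ set to zero, then $F_x(A)=F_{x'}(A)+\delta x_vF_{x'}(v\mid A)$.

(b) If $x'\le x$ and $\delta\|x-x'\|_1\le1/4$, then $F_x(A)-F_{x'}(A)\le4\delta\sum_v(x_v-x'_v)F_x(v\mid A)$.

(c) If $x'$ is $x$ set to zero on $T$, and $\zeta=\delta x(T)<1$, then
$$F_x(o\mid A)\ge(1-\zeta)\Big[F_{x'}(o\mid A)+\sum_{v\in T}\delta x_vF_{x'}(o\mid A+v)\Big].$$

(d) $F_x(\varnothing)\ge\delta\sum_vx_vF_x(v\mid\varnothing)$.

*Proof.* Write $R_x=R_{x'}\cup R'$, where $R'$ independently contains each $v$ with probability $\delta(x_v-x_v')/(1-\delta x'_v)$. Part (a) is immediate.

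In (b), the left side is at most $2\delta\sum_v(x_v-x'_v)F_{x'}(v\mid A)$. Since $R'$ is empty with probability at least $1/2$, we have $F_{x'}(v\mid A)\le2F_x(v\mid A)$.

For (c), keep only the outcomes with $|R'|\le1$. For (d), take expectations in $f(R_x)\ge\sum_{v\in R_x}f(v\mid R_x\setminus\{v\})$. ∎

The algorithm keeps its phantoms feasible by maintaining a cover. A *cover* of $x$ at $S$ consists of sets $B_i$ compatible with $S$ and weights $\mu_i\ge0$ such that $\sum_i\mu_i\le K$ and $x\le\sum_i\mu_i\mathbf 1_{B_i}$.

**Lemma 3.** Given $S\in\mathcal I$ and $x$, one can find in polynomial time either a cover of $x$ at $S$, or a set $P\subseteq\operatorname{supp}(x)$ with a maximal compatible subset $A$ such that $x(P)>K|A|/2$.

*Proof.* Run the ellipsoid method on the following system in variables indexed by $\operatorname{supp}(x)$: $y\ge0$, $\langle x,y\rangle\ge K$, and $y(B)\le1$ for all compatible $B$.

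Given $y$ satisfying the first two conditions, scan the support in decreasing order of $y$ and build a compatible set $B$ greedily. If some prefix $P$ has $x(P)>K|B\cap P|/2$, return it. Otherwise summation by parts gives $K\le\langle x,y\rangle\le Ky(B)/2$, so the constraint of $B$ is violated.

If no prefix is ever returned, the method finds polynomially many sets $B_i$ with $\max\{\langle x,y\rangle:y\ge0,\ y(B_i)\le1\ \forall i\}<K$. An optimal dual solution is a cover. ∎

### 4.2 The Algorithm

The input is a guess $x^0\in[0,1]^{\mathcal N}$ with a cover at $\varnothing$. The algorithm maintains a growing independent set $S$, a decreasing vector $x\le x^0$, and a cover of $x$ at $S$. In particular, every element of $\operatorname{supp}(x)$ is a candidate or belongs to $S$. Define

$$g=F_{x^0},\qquad h=F_x,\qquad \tau=\max_e g(e\mid S),\qquad\theta=\max_e h(e\mid S).$$

The maxima range over the candidates, and are zero if there are none. Note that $\tau\le\theta$ and that $\tau$ never increases. We use two subroutines.

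- **Insert($e$).** Add $e$ to $S$. Replace each $B_i$ by a maximal subset compatible with the new $S$. Replace $x$ by $\min\{x,\sum_i\mu_i\mathbf 1_{B_i}\}$, rounded down to multiples of $1/n$. The call does nothing if $e$ is already in $S$.
- **Expose($v$).** Let $p=\delta x_v$, and set $x_v\leftarrow0$. Then do at most one of the following. With probability $p$, call Insert($v$). With probability $2p$, call Insert on a candidate attaining the current $\theta$, if there is a candidate.

By Lemma 1(c), a call to Insert reduces $\|x\|_1$ by at most $2k^2K$.

The algorithm works in rounds. **Except inside the two subroutines, all notation refers to the start of the current round.**

For a candidate $u$, apply Lemma 3 at $S+u$ to a copy of $x$. Set the copy to zero on each returned set $P$, and repeat until a cover is found. Let $T(u)$ be the union of these sets, and let $m(u)=x(T(u))$. Thus $T(u)$ consists of the phantoms that $u$ would exclude. By Lemma 1(b),

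$$|B\cap T(u)|\le 2k\,m(u)/K\qquad\text{for every $B$ compatible with }S+u.\tag{1}$$

We call $u$ *light* if $m(u)\le12k^2$, and *heavy* otherwise. A round is *calm* if $\tau>0$ and $\theta\le(1+\varepsilon_0)\tau$.

The *overlap* of two elements is $H(o,v)=g(v\mid S)-g(v\mid S+o)$, which is symmetric in $o$ and $v$. We need the following notions.

- A candidate $o$ is a *neighbor* of $v$ if $H(o,v)\ge\tau/(2k)$.
- An element $e$ *keeps its value* after $u$ if $g(e\mid S+u)\ge(1-2\alpha)\tau$.
- A *substitute* for $v$ after $u$ is a neighbor $o$ of $v$ that keeps its value and has $S+u+o\in\mathcal I$.
- $\rho(u)$ is the maximum of $\sum_{v\in T(u)}x_vH(e,v)$ over the candidates $e$.

> **Algorithm 1: PhantomGreedy($x^0$)**
>
> Let $S\leftarrow\varnothing$, $Y\leftarrow\varnothing$ and $x\leftarrow x^0$. While there is a candidate, perform the following round.
>
> 1. If the round is calm, then with probability $\beta$ let $u$ be the *exploratory* choice of Section 4.3. In all other cases let $u$ be the *default* choice, a fixed candidate attaining $\theta$.
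> 2. Call Expose on each element of $T(u)$ in turn.
> 3. If $u$ is light and Step 2 made no call to Insert, do the following.
>    - Add $u$ to $S$, and switch to the cover found together with $T(u)$.
>    - If $\rho(u)>\tau$, add to $Y$ a candidate attaining $\rho(u)$.
>    - If $u$ was exploratory, draw at most one element of $T(u)$, each $v$ with probability $\delta\alpha x_v$. If it has a substitute after $u$, call Insert on one.
>
> Return $S$.

Every round enlarges $S$ or shrinks $\operatorname{supp}(x)$, so there are at most $2n$ rounds. The set $Y$ is used only to update the guess.

### 4.3 The Exploratory Choice

Consider a calm round. Let $V=\{v:g(v\mid S)\ge\tau/2\}$, and let $W_j$ be the set of candidates $u$ with $g(u\mid S)\ge(1-\varepsilon_j)\tau$.

An element of $W_{L-1}$ is *crowded* if the elements of which it is a neighbor have total $x$-mass greater than $J$. If crowded elements exist, the exploratory choice is a fixed one of them.

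Otherwise, the choice is a mixed strategy in a zero-sum game. Call $v\in T(u)$ *lost* if it keeps its value after $u$ but has no substitute. Let $\Lambda(u)\subseteq V$ be the set of lost elements. A lost element is a candidate and is its own neighbor, so

$$v\in\Lambda(u)\quad\Longrightarrow\quad S+u+v\notin\mathcal I.\tag{2}$$

Put $\bar m(u)=\max\{1,m(u)\}$, and for $z\in[0,1]^V$ put $\ell(u,z)=\sum_{v\in\Lambda(u)}x_vz_v/\bar m(u)\in[0,1]$.

The algorithm's moves are the pairs $(u,j)$ with $0\le j<L$ and $u\in W_j$. The opponent represents the unknown optimum. It chooses a point of the polytope $\mathcal P$ of vectors $a\in[0,1]^{W_{L-1}}$ and $y^1,\dots,y^L\in[0,1]^V$ satisfying:

- **P1.** $a(W_0)\ge\nu\,x(V)$.
- **P2.** $y^j_v\le a(\{o\in W_j:o\text{ is a neighbor of }v\})$ for $v\in V$ and $1\le j<L$.
- **P3.** $a(\{u\in W_{L-1}:v\in\Lambda(u)\})\le k(1-y^L_v)$ for $v\in V$.

The payoff is
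$$\pi(u,j;y)=\tfrac14\varepsilon_{j+1}\big(1-\ell(u,y^{j+1})\big)-3k\varepsilon_j .$$

**Lemma 4.** If no element is crowded, some distribution over moves has expected payoff at least $\varepsilon_0$ against every point of $\mathcal P$.

*Proof.* If $\mathcal P$ is empty, any distribution will do. Otherwise, by the minimax theorem, it suffices to find a good move against each fixed point. Suppose that every move has payoff below $\varepsilon_0$. Then

$$1-\ell(u,y^{j+1})<16k\varepsilon_j/\varepsilon_{j+1}\qquad\text{for all }u\in W_j.$$

The right side is $1/8$ for $j<L-1$. For $j=L-1$ it is a number $c=O^*(\beta^3)$.

Let $U_L=\{v:y^L_v\ge1-4c\}$, and let $U_j=\{v:y_v^j\ge1/2\}$ for $1\le j<L$. For $0<s\le1$,
$$\bar m(u)-x(\{v\in\Lambda(u):z_v\ge1-s\})\le\bar m(u)\,(1-\ell(u,z))/s .$$
Take $u\in W_j\subseteq W_{L-1}$. The last inequality shows that $\Lambda(u)\cap U_L$ and $\Lambda(u)\cap U_{j+1}$ each have mass at least $3\bar m(u)/4$. Since $x(\Lambda(u))\le\bar m(u)$, it follows that
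$$x(\Lambda(u)\cap U_L\cap U_{j+1})\ge1/2.$$

Multiply by $a_u$ and sum over $u\in W_j$. By P3, this gives $a(W_j)\le8kc\,x(U_{j+1})$. Since no element is crowded, P2 gives $x(U_j)\le2J\,a(W_j)$ for $1\le j<L$. Chaining these bounds,
$$a(W_0)\le(16kcJ)^Lx(V)=O^*(\beta^{37})\,x(V).$$
As $W_0$ is non-empty, the mass bound above also shows $x(V)>0$. This contradicts P1. ∎

The algorithm computes such a distribution by linear programming, samples $(u,j)$ from it, and takes $u$ as the exploratory choice.

## 5 Analysis of Phantom Greedy

For the analysis we maintain a set $O\subseteq\mathrm{OPT}$ that is disjoint from $S$ and compatible with it. Initially $O=\mathrm{OPT}$. For every state and candidate $e$, fix a set $Q$ as in Lemma 1(a) with $B=O$, taking $Q=\varnothing$ if $e\in O$. When $e$ joins $S$, replace $O$ by $O\setminus(Q+e)$. At most $k$ elements leave $O$ each time. The potential is

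$$\Psi=(k+1)h(S)+\tfrac12h(O\mid S)+\tfrac12g(O\mid S).$$

Put $\Gamma=g(\varnothing)$. Initially $\Psi\ge f(\mathrm{OPT})+k\Gamma$. At termination $O$ is empty and $\operatorname{supp}(x)\subseteq S$, so $\Psi=(k+1)f(S)$.

### 5.1 A Single Round

Suppose that $e$ joins $S$, and let $Z=(S+e)\cup(O\setminus Q)$. Before any change to $x$, the change in $\Psi$ is exactly

$$(k+\tfrac12)h(e\mid S)+\tfrac12h(e\mid S\cup O)-\tfrac12g(e\mid S)+\tfrac12g(e\mid S\cup O)-\tfrac12h(Q\mid Z)-\tfrac12g(Q\mid Z).\tag{3}$$

This is at least

$$k\,h(e\mid S)+\tfrac12g(e\mid S\cup O)-\tfrac12h(Q\mid Z)-\tfrac12g(Q\mid Z).\tag{4}$$

**Lemma 5.** In terms of the values at the time of the call:

(a) For a candidate $e$, Insert($e$) changes $\Psi$ by at least $k\,h(e\mid S)+\frac12g(e\mid S\cup O)-\frac k2(\theta+\tau)-\eta\theta$. It changes $h(S)$ by at least $h(e\mid S)-\eta\theta$.

(b) In expectation, Expose($v$) decreases $\Psi$ by at most $\delta x_v(k+\frac12+\lambda)\tau$, and does not decrease $h(S)$.

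*Proof.* The elements of $Q$ are candidates, so $h(Q\mid Z)\le k\theta$ and $g(Q\mid Z)\le k\tau$. By Lemma 2(b), the reduction of $x$ lowers each of $h(S)$ and $h(S\cup O)$ by at most $8\delta k^2K\theta$. It therefore lowers $\Psi$ by at most $\eta\theta$. This proves (a).

For (b), let $h$ and $\theta$ refer to the moment after $x_v$ is set to zero. By Lemma 2(a), that operation lowers $\Psi$ by $p$ times the first two terms of (3) for $e=v$. The possible insertion of $v$ returns exactly these terms in expectation. The expected change is thus at least
$$-p\Big[\tfrac\tau2+\tfrac k2(\theta+\tau)+\eta\theta\Big]+2p\Big[\tfrac k2(\theta-\tau)-\eta\theta\Big]\ \ge\ -p(k+\tfrac12+3\eta)\tau,$$
where we used $\theta\ge\tau$ and $3\eta\le k/2$. Likewise, the expected change in $h(S)$ is at least $2p\theta-3p\eta\theta\ge0$. ∎

We turn to Step 3. Write $m=m(u)$. Let $\Xi=\max\{\rho(u)-\tau,0\}$ if Step 3 is executed, and $\Xi=0$ otherwise. The *bonus* of a round measures its gain over breaking even. It is defined to be:

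- the change of $\Psi$ in Step 3 plus $\frac\delta4(m\tau+k\tau+k\Xi)$, if Step 3 is executed;
- $\delta\tau$, if $u$ is heavy;
- zero, otherwise.

Let $Q$ and $Z$ be the sets belonging to $e=u$, and put $D=k\tau-g(Q\mid Z)\ge0$. Call $o\in O$ *$j$-essential* if $g(o\mid (S\cup O)\setminus\{o\})\ge(1-\varepsilon_j)\tau$. Every $o\in Q$ satisfies

$$g(o\mid (S\cup O)\setminus\{o\})\ge g(Q\mid Z)-(k-1)\tau=\tau-D.\tag{5}$$

For $v\in V$, let $\hat y^j_v$ be $1$ if $v$ has a $j$-essential neighbor, and $0$ otherwise.

**Observation 1.** In a calm round with $|O\cap W_0|\ge\nu x(V)$, the point $(\mathbf 1_{O\cap W_{L-1}},\hat y)$ lies in $\mathcal P$.

*Proof.* P1 is the assumption. P2 holds because $j$-essential elements lie in $W_j$. If $\hat y_v^L=0$, P3 follows from (2) and Lemma 1(a).

If $\hat y^L_v=1$, let $o$ be an $L$-essential neighbor of $v$, and let $u\in O$. If $u\ne o$, then $o$ is a substitute for $v$ after $u$. If $u=o$ and $v\in T(u)$, then $g(v\mid S+u)\le\tau-\tau/(2k)$, so $v$ does not keep its value. In both cases $v\notin\Lambda(u)$. ∎

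The next lemma shows that the payoff of the game is a lower bound on the bonus.

**Lemma 6.** Fix the state at the start of a round and a light choice $u$, and condition on Step 3 being executed.

(a) For the default choice, the bonus is at least $\frac k4(\theta-\tau)+\frac D4-O^*(\delta^2)\tau$.

(b) For an exploratory choice $u\in W_j$ with $j<L$, the expected bonus is at least $\pi(u,j;\hat y)\,\tau$.

*Proof.* Write $T=T(u)$ and $\zeta=\delta m=O^*(\delta)$. For $v\in T$ define
$$t_v=k\tau-\sum_{o\in Q}g(o\mid S+v),\qquad t=\sum_{v\in T}x_vt_v .$$
We have $\sum_{o\in Q}g(o\mid S+v)\ge g(Q\mid Z+v)\ge g(Q\mid Z)-g(v\mid Z)$, and also $\sum_{o\in Q}g(o\mid S)\ge k\tau-D$. Therefore

$$t_v\le D+g(v\mid Z)\le D+\tau,\qquad t_v\le D+\sum_{o\in Q}H(o,v).\tag{6}$$

Call $v\in T$ *tied* if $t_v\ge(1-\alpha)\tau$, and let $T'$ be the set of tied elements. Define $\sigma$ by
$$2\sigma=\big[m(D+\tau)-t\big]+\big[mD+k(\tau+\Xi)-t\big].$$
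By the first part of (6), the first bracket is at least $\alpha\tau\,x(T\setminus T')$ and the second is at least $(k-m)\tau$. By the second part of (6), $t\le mD+k\rho(u)$, so the second bracket is also non-negative. Hence

$$2\sigma\ge\alpha\tau\,\big(\bar m(u)-x(T')\big)\ge0.\tag{7}$$

Let $h^+$ be the function $h$ after Step 2. Its marginals dominate those of $h$ and $g$. By Lemma 2(c),
$$h^+(Q\mid Z)\le\sum_{o\in Q}h^+(o\mid S)\le\frac{k\theta}{1-\zeta}-k\zeta\tau+\delta t\le k\theta+\tfrac k2(\theta-\tau)+2k\zeta^2\tau+\delta t .$$
Apply (4) with $h^+$, and substitute $g(Q\mid Z)=k\tau-D$ and $t=mD+\frac12(m\tau+k\tau+k\Xi)-\sigma$. Leaving aside the substitute, the bonus is at least

$$-k\big(\theta-h(u\mid S)\big)+\tfrac k4(\theta-\tau)+\tfrac D4+\tfrac12\delta\sigma-k\zeta^2\tau.\tag{8}$$

This proves (a).

In (b) the round is calm, so $\theta-h(u\mid S)\le2\varepsilon_j\tau$. After $u$ is added, the largest $h^+$-marginal of a candidate is at most $\theta/(1-\zeta)\le(1+\alpha)\tau$. By Lemma 5(a), inserting a substitute $o$ then changes $\Psi$ by at least $\frac12g(o\mid Z)-O^*(\alpha)\tau$, and does not decrease $h(S)$. The negative term costs $O^*(\delta\alpha^2)\tau=O^*(\beta^{36})\tau$ in expectation. This cost and the negative terms of (8) total at most $3k\varepsilon_j\tau$.

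If $D>\varepsilon_{j+1}\tau$, the term $D/4$ proves (b). Suppose now that $D\le\varepsilon_{j+1}\tau\le\alpha\tau$, and let $v$ be tied. By (6), $g(v\mid Z)\ge(1-2\alpha)\tau$, so $v$ keeps its value. Also by (6), $v$ has a neighbor in $Q$, and so $\hat y_v^{j+1}=1$ by (5). If $v$ is not lost, it has a substitute, and every substitute $o$ satisfies
$$g(o\mid Z)\ge g(v\mid Z)-g(v\mid S+o)\ge(1-2\alpha)\tau-\Big(\tau-\frac{\tau}{2k}\Big)\ge\frac\tau{4k}.$$
Substitutes therefore contribute at least $\frac{\delta\alpha\tau}{8k}\,x(T'\setminus\Lambda(u))$ in expectation. Adding $\delta\sigma/2$ and using (7), the positive terms total at least
$$\frac{\delta\alpha\tau}{8k}\Big(\bar m(u)-x(T'\cap\Lambda(u))\Big)\ge\varepsilon_{j+1}\tau\big(1-\ell(u,\hat y^{j+1})\big),$$
because $\delta\alpha/(8k)\ge\varepsilon_L$ and $\bar m(u)\ge1$. ∎

### 5.2 Summing over the Rounds

Define $w_v=g(v\mid\varnothing)$ and $\omega=\langle x^0,w\rangle$. Let $\Theta=\mathbb E[\sum\tau]$, where the sum is over all rounds. Some rounds have no guaranteed bonus, and the next lemma shows that they carry little weight.

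**Lemma 7.** The expected total bonus is at least $\varepsilon\Theta-\varepsilon\omega/(8k)$.

*Proof.* Condition on the state at the start of a round. For a light $u$, Step 3 is executed with probability at least $1-3\delta m=1-O^*(\delta)$. A heavy $u$ has bonus $\delta\tau$, and all payoffs satisfy $|\pi|\le\delta$. By Lemma 6, the default choice thus has expected bonus at least $-O^*(\delta^2)\tau$. An exploratory choice $u\in W_j$ has expected bonus at least
$$(\pi(u,j;\hat y)-O^*(\delta^2))\tau\ge-O^*(\varepsilon_0)\tau.$$
Exploration has probability at most $\beta$, so every round has expected bonus at least $-O^*(\varepsilon)\tau$.

The expected bonus is at least $\varepsilon\tau$ in each of the following cases.

- The round is not calm. This follows from Lemma 6(a).
- The round is calm, and the default choice is heavy or has $D>\varepsilon_0\tau/2$. That choice then has expected bonus at least $\varepsilon_0\tau/16$.
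- The round is calm, and the exploratory choice is a heavy crowded element.
- The round is calm, no element is crowded, and $|O\cap W_0|\ge\nu x(V)$. Lemma 4 and Observation 1 give an expected bonus of at least $(\beta\varepsilon_0-O^*(\delta^2))\tau$.

Every other round is calm and has one of the following two types.

*Type I: the exploratory choice is a light crowded element.* With probability at least $\beta/2$ this element joins $S$, which lowers $\sum_vx^0_vg(v\mid S)$ by at least $J\tau/(2k)$. This non-negative sum starts at $\omega$ and never increases. Thus the expected sum of $\tau$ over Type I rounds is at most $4k\omega/(\beta J)=4k\beta\omega$.

*Type II: $|O\cap W_0|<\nu x(V)$, and the default choice is light with $D\le\varepsilon_0\tau/2$.* Call the round successful if the default choice is taken and Step 3 is executed. This has probability at least $1/2$. Put $r=1-\varepsilon_0/2$. Since $D<k\tau$, the set $Q$ is non-empty. By (5), a successful round removes from $O$ an element $o$ with $g(o\mid S)\ge r\tau$.

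Group the rounds into phases according to the interval $(r^{i+1},r^i]$ containing $\tau$. Consider the first Type II round of a phase, with solution $S'$ and value $\tau'$ of $\tau$. Every element $o$ removed as above during this phase has $g(o\mid S')\ge r^2\tau'\ge(1-\varepsilon_0)\tau'$. It therefore belonged to $O\cap W_0$ in that first round. So the phase has at most $\nu\,x^0(\{v:w_v\ge\tau'/2\})$ successful rounds, each with $\tau\le\tau'$.

For a fixed $v$, the values $\tau'\le2w_v$ of distinct phases sum to at most $2w_v(1+2/\varepsilon_0)\le6w_v/\varepsilon_0$. Thus the expected sum of $\tau$ over Type II rounds is at most $12\nu\omega/\varepsilon_0=12\beta^2\omega$.

Altogether, the expected bonus is at least $\varepsilon\Theta-O^*(\beta\varepsilon)\omega$. ∎

We now express the quality of the guess through three vectors. The first is $w$. The second is $b$, where $b_v$ is the value of $\tau$ in the round in which $v\in T(u)$. There is at most one such round, and $b_v=0$ if there is none. The third is $q_v=g(v\mid S\cup Y)$, evaluated at termination. For $z\in\{w,b,q\}$ put
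$$r_z=\langle x^0-\mathbf 1_{\mathrm{OPT}},\mathbb E z\rangle .$$
Also let $\mathrm{ALG}=\mathbb E[f(S)]$ at termination, $\mathrm{opt}=f(\mathrm{OPT})$, $X=\mathbb E[\sum m\tau]$ and $E=\mathbb E[\sum\Xi]$. Let $\Theta'$ be the part of $\Theta$ coming from rounds in which $u$ is heavy.

**Lemma 8.** The following inequalities hold.

$$(k+1)\mathrm{ALG}\ge \mathrm{opt}+k\Gamma-\delta(k+\tfrac34+\lambda)X-\tfrac{\delta k}4(\Theta+E)+2k^2\delta\Theta'+\varepsilon\Theta-\tfrac{\varepsilon\omega}{8k},\tag{9}$$

$$\mathrm{ALG}\ge(1-\lambda)(\Theta-\Theta'),\tag{10}$$

$$(1-\lambda)X\le(k+\lambda)\Theta+r_b,\tag{11}$$

$$E\le\mathrm{ALG}+\Gamma-\mathrm{opt}+(1+\lambda)X+\lambda\Theta-r_q,\tag{12}$$

$$\Gamma\ge\delta\omega,\qquad\Gamma+\omega\ge\mathrm{opt}+r_w.\tag{13}$$

*Proof.* **(9).** By Lemma 5(b), Step 2 lowers $\Psi$ by at most $\delta(k+\frac12+\lambda)m\tau$ in expectation. Step 3, whether executed or not, changes $\Psi$ by at least the bonus minus $\frac\delta4(m\tau+k\tau+k\Xi)$. If $u$ is heavy, this holds with $2k^2\delta\tau$ to spare, since $m>12k^2$. Sum over the rounds, and use Lemma 7 and the initial and final values of $\Psi$.

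**(10).** The quantity $h(S)$ starts non-negative and ends at $f(S)$. Exposures and substitutes do not decrease it in expectation. A light $u$ is added in Step 3 with probability $1-O^*(\delta)$, and then raises it by at least $(1-\varepsilon_L)\tau$.

For the next two inequalities, weight every call to Insert by the value of $\tau$ in its round. The expected total weight is at most $3\delta X+\delta\Theta$.

**(11).** Consider $o\in\mathrm{OPT}$ that belongs to $T(u)$ in some round. If $o$ left $O$ earlier, charge $b_o$ to the addition that removed it. The value of $\tau$ in that earlier round was at least $b_o$. If $o$ would leave $O$ upon adding $u$, charge $b_o$ to this round's choice $u$, whether or not $u$ is added. By (1), at most $2km/K$ elements per round remain uncharged. Each round's choice and each call to Insert is charged at most $k$ times. Hence
$$\mathbb E\langle\mathbf 1_{\mathrm{OPT}},b\rangle\le k\Theta+k(3\delta X+\delta\Theta)+2kX/K.$$
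Combine this with $X\le\mathbb E\langle x^0,b\rangle$.

**(12).** Let $\sum_Y$ denote a sum over the rounds that add an element to $Y$. At termination,
$$\mathrm{opt}\le g(S\cup Y)+\langle\mathbf 1_{\mathrm{OPT}},q\rangle\le f(S)+\Gamma+\textstyle\sum_Y\tau+\langle\mathbf 1_{\mathrm{OPT}},q\rangle.$$
Mass of $x^0$ that is never removed lies in $S$, where $q$ vanishes. Mass removed in a round has $q_v\le\tau$. In a round that adds to $Y$, we have the stronger bound $\sum_{v\in T(u)}x_vq_v\le m\tau-\rho(u)$. Therefore
$$\mathbb E\langle x^0,q\rangle\le X-\mathbb E\big[\textstyle\sum_Y\rho(u)\big]+2k^2K(3\delta X+\delta\Theta).$$
The two bounds give (12), since $E=\mathbb E[\sum_Y(\rho(u)-\tau)]$.

**(13).** The first inequality is Lemma 2(d). The second restates $\mathrm{opt}\le g(\mathrm{OPT})\le\Gamma+\langle\mathbf 1_{\mathrm{OPT}},w\rangle$. ∎

Combining these inequalities shows that the algorithm either beats greedy, or provides a direction in which the guess moves towards the optimum. Let $\kappa=\varepsilon/\delta=\beta^{11}/2$, and define

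$$c_1=k-\frac\kappa{4k},\qquad c_2=\frac{5k+3}4+3k\lambda,\qquad d=c_1w+\frac k4q-c_2b .$$

The algorithm can compute $d$ from its own run.

**Lemma 9.** With $c_0=1+\delta(c_1+k/4)\in[1,2]$,
$$\Big(k+1-\frac\varepsilon4\Big)\mathrm{ALG}\ \ge\ \mathrm{opt}+\frac\delta{c_0}\,\langle x^0-\mathbf 1_{\mathrm{OPT}},\mathbb Ed\rangle .$$

*Proof.* Substituting (12) into (9) gives
$$\begin{aligned}(k+1+\tfrac{\delta k}4)\mathrm{ALG}\ge{}&(1+\tfrac{\delta k}4)\mathrm{opt}+\Big[(k-\tfrac{\delta k}4)\Gamma-\tfrac{\varepsilon\omega}{8k}\Big]-\delta c_2(1-\lambda)X\\&-\delta\big(\tfrac k4(1+\lambda)-\kappa\big)\Theta+2k^2\delta\Theta'+\tfrac{\delta k}4r_q .\end{aligned}$$
Since $\Gamma\ge\delta\omega$ and $2\delta k\le\kappa/(8k)$, the bracket is at least $c_1\delta(\Gamma+\omega)$. By (13), this is at least $c_1\delta(\mathrm{opt}+r_w)$.

Next apply (11). The coefficient of $\Theta$ becomes $-\delta c_3$, where
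$$c_3=c_2(k+\lambda)+\tfrac k4(1+\lambda)-\kappa=\tfrac54k^2+k-\kappa+O^*(\lambda)\le2k^2 .$$
By (10), the terms in $\Theta$ and $\Theta'$ total at least $-\delta c_3\mathrm{ALG}/(1-\lambda)$. We obtain
$$\Big[k+1+\delta\big(\tfrac54k(k+1)-\kappa+O^*(\lambda)\big)\Big]\mathrm{ALG}\ge c_0\,\mathrm{opt}+\delta\big(c_1r_w+\tfrac k4r_q-c_2r_b\big).$$
The coefficient on the left equals
$$(k+1)c_0-\delta\Big(\kappa-\frac{k+1}{4k}\kappa-O^*(\lambda)\Big).$$
Since $\lambda=O^*(\beta\kappa)$ and $(k+1)/(4k)\le 3/8$, this is at most $(k+1)c_0-\varepsilon/2$. Dividing by $c_0\le2$ proves the lemma. ∎

## 6 Learning the Guess

Let $N=\lceil n/\varepsilon\rceil^2$ and $s=1/(2kM\sqrt N)$. Let $\operatorname{clip}$ denote coordinatewise projection onto $[0,1]$.

> **Algorithm 2: Learning the guess**
>
> Let $x\leftarrow\mathbf 0$, with the empty cover. Repeat $N$ times:
>
> 1. Run PhantomGreedy($x$), and compute $d$.
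> 2. Set $x\leftarrow\operatorname{clip}(x+sd)$.
> 3. While Lemma 3, applied at $\varnothing$, returns a set $P$ instead of a cover, set $x\leftarrow\operatorname{clip}(x-\mathbf 1_P/n)$.
>
> Return the best solution found.

*Proof of Theorem 1.* Clipping never increases the distance to $\mathbf 1_{\mathrm{OPT}}$. Consider a set $P$ returned in Step 3. Its subset $A$ is non-empty because singletons are independent, so Lemma 1(b) gives $x(P)\ge|\mathrm{OPT}\cap P|+1$. Each update in Step 3 therefore lowers $\|x-\mathbf 1_{\mathrm{OPT}}\|_2^2$ by at least $1/n$. The step ends after at most $n^2$ updates.

Let $x_i$ and $d_i$ be the vectors in the $i$-th execution of Step 1. Every coordinate of $d_i$ has absolute value at most $2kM$. Hence
$$\|x_{i+1}-\mathbf 1_{\mathrm{OPT}}\|_2^2\le\|x_i-\mathbf 1_{\mathrm{OPT}}\|_2^2+2s\langle x_i-\mathbf 1_{\mathrm{OPT}},d_i\rangle+n/N .$$
Summing over $i$ and using $M\le\mathrm{opt}$,
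$$\frac1N\sum_{i=1}^N\langle x_i-\mathbf 1_{\mathrm{OPT}},d_i\rangle\ge-\frac{2knM}{\sqrt N}\ge-2k\varepsilon\cdot\mathrm{opt}.$$
Apply Lemma 9 to each run, conditioned on the preceding runs, and average. The expected value of the best solution is at least
$$\frac{1-2k\delta\varepsilon}{k+1-\varepsilon/4}\,\mathrm{opt}\ \ge\ \frac{\mathrm{opt}}{k+1-\varepsilon/6}.$$

It remains to evaluate $F_x$. At the start of each run, draw independent uniform vectors $\xi^1,\dots,\xi^{N'}\in[0,1]^{\mathcal N}$. In both the algorithm and the analysis, replace $F_x(A)$ by
$$\frac1{N'}\sum_if\big(A\cup\{v:\xi^i_v<\delta x_v\}\big).$$
These functions are still monotone and submodular, and their marginals still decrease with $x$. Only Lemma 2 becomes approximate.

During a run, each $x_v$ is either $x^0_v$ or a multiple of $1/n$. There are thus at most $2^n(n+2)^n$ possible pairs $(A,x)$. By Hoeffding's inequality, $N'=\operatorname{poly}(n,1/\gamma)$ samples make all these values accurate to within $\gamma M$, with probability at least $1-\gamma$. On that event, Lemma 2 holds with additive error $O(n\gamma M)$.

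These errors enter the analysis linearly, with polynomially bounded coefficients. On the complementary event, both sides of Lemma 9 are $O(knM)$ in absolute value. Lemma 9 therefore holds with additive error $\operatorname{poly}(n)\gamma M$. An inverse polynomial $\gamma$ gives the ratio
$$k+1-\varepsilon/8=k+1-k^{-O(1)}.$$
All parameters and their inverses are polynomial in $k\le n$, so the running time is polynomial in $n$. ∎

For monotone objectives, the optimal ratio is now known to lie between $(1-e^{-1/k})^{-1}$ and $k+1-k^{-O(1)}$. We do not know whether it is at most $k+1-c$ for a constant $c>0$ independent of $k$.

## Appendix A: Hardness of Improving over $k+1$

The notation of this appendix is independent of Sections 4–6.

Our algorithm examines pairs of elements when it looks for substitutes. The first construction shows that some search of this size is unavoidable.

*Proof of Theorem 2.* Split the ground set into $k+1$ groups of size $s=n/(k+1)$. Let $f(S)$ be the number of groups that $S$ meets, and let $O$ contain one uniformly random element of each group. The independent sets are the subsets of $O$, and the sets of at most two elements from a single group.

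To check $k$-extendibility, let $A\subseteq B$ and $A+e$ be independent. If $|B\setminus A|\le k$, remove all of $B\setminus A$. Otherwise $B=O$ and $A=\varnothing$, because $k\ge2$. In that case remove the $k$ elements of $O$ outside the group of $e$.

Fix the random bits of an algorithm making at most $q$ independence queries. Simulate it with an oracle that accepts exactly the sets of at most two elements from one group. Its queries and output then do not depend on $O$. A fixed set meeting two groups is contained in $O$ with probability at most $s^{-2}$. Except with probability $(q+1)/s^2$, the real execution therefore agrees with the simulation and returns value at most $1$.

The expected value is thus at most $1+k(q+1)/s^2$. The optimum is $k+1$, so ratio $k+1-\varepsilon$ requires expected value at least $1+\varepsilon/(k+1)$. This gives $q+1\ge\varepsilon n^2/(k+1)^4$. ∎

For Theorem 3 we add unconstrained elements to the system of Feldman, Harshaw and Karbasi. The objective is built from directed cuts, as in the hard instances of Vondrák (2013) and Oveis Gharan and Vondrák (2011). We use two known results.

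**Fact 1** (Feldman, Harshaw and Karbasi, 2017, Appendix A). Let $t$ be a multiple of $2k$, and let $m$ be a multiple of $t$. There is a $k$-extendible system on disjoint blocks $H_1,\dots,H_t$ of size $km$ with the following properties.

- Some subset of $H_1$ of size at least $km(1-2k/t)$ is independent.
- After a random permutation of the ground set, a fixed set is independent if and only if its size is at most $m$, except with probability at most $e^{-2km/t^2}$.

**Fact 2** (Vondrák, 2013, Lemmas 3.1 and 3.2). Let $F$ be the multilinear extension of a non-negative submodular function that is invariant under a permutation group. Let $\bar z$ denote the average of $z$ under the group. For every $\varepsilon'>0$ there are $\delta'>0$ and a non-negative function $\hat F$ with the following properties.

- $|\hat F-F|\le\varepsilon'$ everywhere.
- $\hat F(z)=\hat F(\bar z)$ whenever $\|z-\bar z\|_2^2\le\delta'$.
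- If each coordinate is replaced by a block of equal size, then $\hat F$, evaluated at the selected fractions of the blocks, is a submodular set function.

*Proof of Theorem 3.* Add unconstrained blocks $H'_1,\dots,H'_t$ of size $km$ to the system of Fact 1. The system remains $k$-extendible. Apply Fact 2 to
$$F(a,b)=\sum_{i=1}^t\big[k\,a_i(1-b_i)+b_i/t\big].$$
This is the multilinear extension of a directed cut function plus a non-negative linear function. It is invariant under simultaneous permutations of the indices. Let $f(S)=\hat F(a,b)$, where $a_i$ and $b_i$ are the fractions of $H_i$ and $H'_i$ contained in $S$.

Take the large independent subset of $H_1$ together with all of $H'_2,\dots,H'_t$. This shows that the optimum is at least
$$k(1-2k/t)+1-1/t-\varepsilon' .$$

Now permute $\bigcup_iH_i$ and $\bigcup_iH'_i$ separately at random, and let $m\to\infty$. Consider the idealized oracles that answer a value query by $\hat F(\bar a,\bar b)$, and declare a set independent when it has at most $m$ elements of $\bigcup_iH_i$. Their answers do not depend on the permutations. By Fact 1, Fact 2 and Hoeffding's inequality for sampling without replacement, they agree with the real oracles on any fixed set with probability $1-e^{-\Omega(m)}$.

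Fix the random bits of an algorithm making polynomially many queries, and simulate it with the idealized oracles. By the union bound, with probability $1-o(1)$ the real oracles agree on all of its queries and on its output. In that case the output has $\bar a_1\le1/(kt)$, so its value is at most
$$F(\bar a,\bar b)+\varepsilon'\le(1-\bar b_1)+\bar b_1+\varepsilon'=1+\varepsilon'.$$
Since $f$ is bounded independently of $m$, the expected value is at most $1+\varepsilon'+o(1)$. Choosing $t$ large and $\varepsilon'$ small proves the theorem. ∎
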